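# BLOCK MAJORIZATION MINIMIZATION LEARNS HEAVY-TAILED MULTIVARIATE GENERALIZED GAUSSIAN DISTRIBUTIONS FROM ANY FIXED START IN LARGE SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The location, scatter and shape of a multivariate generalized Gaussian distribution are commonly learned by alternating updates. Existing guarantees either need a start near the truth or give only stationarity of limit points. Stationarity says little here: the likelihood is unbounded and can have a number of attracting local maxima proportional to the sample size $N$. In this paper, we prove that block majorization minimization finds the right answer nevertheless. Fix a dimension $p\ge2$, a true shape in $(0,1]$, and any initial point that does not depend on the data. With probability tending to one as $N\to\infty$, the unmodified algorithm converges linearly to a $\sqrt N$-consistent estimate. This estimate is asymptotically efficient if the true shape is below one. The same convergence holds for the Tyler-type joint iteration for location and scatter with inverse squared distance weights, for $p\ge3$ and regular, strictly unimodal elliptical densities with a logarithmic moment. Neither dimension bound can be lowered. The main tool is a moment-preserving deformation of the sample, which shows that the iterates avoid the singularities at the data points.

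## I. INTRODUCTION

The multivariate generalized Gaussian distribution (MGGD) [1] is a standard model for non-Gaussian data in image, radar and financial signal processing. For $\theta=(\mu,\Sigma,\beta)$, its density on $\mathbb R^p$ is

$$f_\theta(x)=\frac{\beta\,\Gamma(\frac p2)}{2^{\frac p{2\beta}}\pi^{\frac p2}\Gamma(\frac p{2\beta})\det(\Sigma)^{\frac12}}\exp\Big[-\frac{y_\theta(x)^\beta}2\Big],\qquad y_\theta(x)=(x-\mu)^T\Sigma^{-1}(x-\mu).\tag{1}$$

Here $\mu$ is the location, $\Sigma$ the scatter matrix and $\beta$ the shape. We consider the range $\beta\in(0,1]$, which consists of the Gaussian and the members with heavier tails.

When $\mu$ and $\beta$ are given, maximum likelihood estimation (MLE) of the scatter is well understood through fixed-point arguments [2] and geodesic convexity [3]. Much less is known when all three parameters are learned. Zhou, Said and Berthoumieu [4] study global convergence for a fixed shape. For an unknown shape they report multiple stationary points in experiments, and guarantee correct estimation only near the truth. Wang, Zhang, Zhao and Sun [5] proposed block majorization minimization (BMM) algorithms for the full problem. They showed that the shape subproblem is strictly convex, and stated that limit points are stationary provided that the MLE exists.

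A similar gap exists for Tyler's estimator [6], which corresponds to $\beta\to0$. For a known location, convergence rates are available [7], [8]. For the joint location and scatter equations with weights $1/y_\theta$, Ouzir, Pascal and Pesquet [9, Eq. (8) and Remark II.1] list convergence of the iteration as an open problem. The uniqueness theory of [10], which covers $t$ likelihoods with at least one degree of freedom, does not reach this limit.

The obstacle in both problems is that the weights are infinite at the sample points, as in Weiszfeld's algorithm [11]. Here the effect is severe. The joint MLE does not exist, and for a true shape below $1/2$ a positive fraction of the sample points attract the algorithm (Proposition 9). The usual passage from population to sample by uniform approximation [12], [13] is therefore unavailable.

In this paper, we prove the following for fixed $p$ and $N\to\infty$.

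- For MGGD data with $p\ge2$ and true shape $\beta^*\le1$, the population likelihood has exactly one stationary point with $\beta\le 1$ (Theorem 2).
- For such data and any fixed initial point, BMM converges linearly to a $\sqrt N$-consistent estimate with probability at least $1-N^{-c}$. If $\beta^*<1$, the estimate attains the Cramér–Rao bound asymptotically (Theorem 8). No smoothing or safeguard is added to the algorithm.
- The same convergence holds for the joint iteration of [9] when $p\ge3$, for the elliptical densities specified in Section II. This answers its convergence question in the large-sample sense.
- The BMM result fails for $p=1$, and the Tyler-type result fails for $p=2$ (Proposition 9).

The main step is to show that the iterates, which depend on every sample point, never come too close to one. Leave-one-out arguments such as [14] need a stable iteration, whereas the derivative of our weights is not even integrable when $p+2\beta\le3$. We instead move one sample point and let its neighbors compensate, so that about $\log^3N$ orders of their moments stay exactly fixed. The point moves, but the trajectory hardly does. The fact that a distant cluster acts only through its moments is the principle of the fast multipole method [15], and a related use of moments appears in [16]. The reflection arguments in Section IV are of a classical type; see [17] for related uniqueness results.

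## II. PROBLEM FORMULATION

Let $x_1,\dots,x_N$ be independent with density $f$. We treat two settings together. In both, the objective is

$$L_N(\theta)=\nu(\beta)+\frac12\log\det\Sigma+\frac1N\sum_{i=1}^N\varphi(y_\theta(x_i)).\tag{2}$$

**Setting G (MGGD).** Here $p\ge2$, $\Theta=\mathbb R^p\times\mathbb S_{++}^p\times(0,1]$, and $f=f_{\theta^*}$ with $\theta^*\in\Theta$. With $z=p/(2\beta)$, we take

$$\nu(\beta)=\log\Gamma(1+z)+z\log2,\qquad\varphi(y)=y^\beta/2 .$$

Then (2) is the average negative log-likelihood, up to a constant. We write $b=\beta^*$.

**Setting T (Tyler-type).** Here $p\ge3$, $\theta=(\mu,\Sigma)$, and $\Theta$ is defined by $\Sigma\succ0$ and $\operatorname{tr}\Sigma=p$. We take $\nu=0$ and $\varphi(y)=\frac p2\log y$, so that (2) is invariant under rescaling of $\Sigma$, and we put $b=0$. The density is $f=\det(\Sigma^*)^{-1/2}g(y_{\theta^*})$ with $\theta^*\in\Theta$. We assume that $g$ is locally Hölder on $[0,\infty)$, that it has a continuous, strictly negative derivative on $(0,\infty)$, and that $\mathbb E\log(1+|x|)<\infty$. Every MGGD and every $t$ density satisfies these conditions.

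The algorithms below are affine equivariant, up to the immaterial scale of $\Sigma$ in Setting T. In all proofs we therefore take $\mu^*=0$ and $\Sigma^*=I$, so that $f(x)=g(|x|^2)$ in both settings.

The weight is $w=2\varphi'(y_\theta(x))$, which equals $\beta y^{\beta-1}$ or $p/y$. Let $W_N(\theta)$ be its sample mean. The population quantities are $L=\mathbb EL_N$ and $W=\mathbb EW_N$. The letters $C$ and $c$ denote positive constants that do not depend on $N$.

**The Singularities.** Let $\theta$ range over a compact set. In Setting G, suppose that $\gamma\le\beta\le2$ on this set, with $0<\gamma\le\frac12$, and put $\alpha=\gamma$. In Setting T, put $\gamma=\frac14$ and $\alpha=-\frac14$. In both cases,

$$p+2\alpha\ge2+2\gamma.\tag{3}$$

Write $d=|x-\mu|$. We say that a function of $(\theta,x)$ has *order $j$* if it is bounded by $Cd^{\alpha-j}$ for $d\le1$, and for $d\ge1$ by $Cd^5$ in Setting G and by $C$ in Setting T. Direct differentiation shows that the $j$-th $\theta$-derivatives of $\varphi(y_\theta(x))$ have order $j$ for $j\ge1$. Those of $w$ have order $j+2$ for $j\ge0$.

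Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. The same bounds hold, uniformly in $0<r\le1$, when $\varphi$ and $w$ are multiplied by $\chi(d/r)$. By (3), singularities of order at most two are integrable. Letting $r\to0$ shows that $W$ is continuous and that $L$ is $C^2$, with derivatives given by differentiation under the expectation. The same argument applied to $\int f_\theta=1$ shows that, in Setting G, $\nabla^2L(\theta^*)$ is the Fisher information matrix.

## III. THE BMM METHOD

The weighted scatter of the sample is

$$S(\theta)=\frac1N\sum_iw_i(x_i-\mu)(x_i-\mu)^T=\Sigma-2\Sigma\,\nabla_\Sigma L_N(\theta)\,\Sigma.\tag{4}$$

**Algorithm 1** (one step $\theta\mapsto\theta^+$). Put $\omega=W_N(\theta)$.

1) Set $\mu^+=\mu-\Sigma\nabla_\mu L_N(\theta)/\omega$. This is the weighted mean $\sum_iw_ix_i/\sum_iw_i$.

2) Set $\Sigma^+$ equal to (a) $S(\theta)$, or (b) $S(\theta)-\omega(\mu^+-\mu)(\mu^+-\mu)^T$, or (c) $S(\mu^+,\Sigma,\beta)$.

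3) In Setting G, set $\beta^+=\arg\min_{0<\beta'\le1}L_N(\mu^+,\Sigma^+,\beta')$. In Setting T, rescale $\Sigma^+$ to have trace $p$.

In Setting G, variant (a) is the two-block algorithm as printed in [5], variant (b) minimizes its surrogate jointly in $(\mu,\Sigma)$, and variant (c) is the three-block algorithm. In Setting T, variant (a) is the iteration of [9]. Our results cover all three variants.

Through the last expression in (4), the step is also defined for other pairs of functions in place of $(L_N,W_N)$. We write $\Phi$ for the population step, which uses $(L,W)$. We write $\Psi(\theta,\omega)$ for the same step with $\omega$ as a free argument, so that $\Phi(\theta)=\Psi(\theta,W(\theta))$.

Since $\varphi$ is concave, replacing it by its tangent gives a majorizer of the objective. Each location or scatter update is the unique minimizer of such a majorizer in its block. (In variant (a), update $\Sigma$ first.) Hence the sample step decreases $L_N$, and $\Phi$ decreases $L$, strictly unless $\theta$ is stationary. At $\beta=1$, stationarity is meant in the constrained sense.

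Let $\psi=\Gamma'/\Gamma$. For every $p\ge1$, the convexity in $\beta$ found in [5] can be seen from

$$\nu''(\beta)=\frac z{\beta^2}\big[2\psi(1+z)+2\log2+z\psi'(1+z)\big]>0 .$$

For $\beta\le1$ this exceeds $\frac12$, and $\nu\to\infty$ as $\beta\to0$. So the shape update is well defined. The next lemma shows that it is stable.

**Lemma 1.** *Let $F''\ge\frac12$ and $\tilde F''\ge\frac12$ on $(0,1]$, and let $\beta,\tilde\beta$ minimize $F,\tilde F$ there. Then $|\beta-\tilde\beta|\le2|F'(\beta)-\tilde F'(\beta)|$.*

*Proof:* Optimality gives $\tilde F'(\tilde\beta)(\tilde\beta-\beta)\le0\le F'(\beta)(\tilde\beta-\beta)$. Hence
$$\tfrac12(\tilde\beta-\beta)^2\le(\tilde F'(\tilde\beta)-\tilde F'(\beta))(\tilde\beta-\beta)\le(F'(\beta)-\tilde F'(\beta))(\tilde\beta-\beta).\qquad\blacksquare$$

In particular, $\Phi$ is continuous on $\Theta$.

## IV. THE POPULATION LANDSCAPE

**Theorem 2** (Unique Stationary Point)**.** *In Settings G and T, $\theta^*$ is the only stationary point of $L$ on $\Theta$, and $\Phi^t\to\theta^*$ uniformly on compact sets. Moreover, in the normalization $\mu^*=0$, $\Sigma^*=I$, each compact set has a constant $q<1$ such that the population step satisfies $|\mu^+|\le q|\mu|$ on it.*

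*Proof:* **The $\mu$-Block.** Rotate so that $\Sigma=\operatorname{diag}(\sigma_l)$. Fix a coordinate $l$, and assume by symmetry that $\mu_l\ge0$. Put $x=\mu+u$, and let $u'$ be $u$ with the sign of $u_l$ reversed. The weight is the same at $u$ and $u'$, so

$$\mathbb E[w(x_l-\mu_l)]=-\int_{u_l>0}w\,u_l\,\big[g(|\mu+u'|^2)-g(|\mu+u|^2)\big]\,du .$$

We have $|\mu+u|^2-|\mu+u'|^2=4\mu_lu_l$, so the integrand is nonnegative. Let $R$ bound $|\mu|$ on the compact set. Keeping only $R+1\le|u|\le R+2$ and using the mean value theorem gives $\mathbb E[w(x_l-\mu_l)]\le-c\mu_l$.

Since $w$ is nonincreasing in $y$, reflection in the hyperplane $x_l=0$ gives $\mathbb E[wx_l]\ge0$. Thus $0\le\mu_l^+\le q\mu_l$ with a uniform $q<1$. This proves the last claim. It also shows that $\nabla_\mu L=0$ exactly when $\mu=0$.

**The $\Sigma$-Block.** Let $\mu=0$ and $\nabla_\Sigma L=0$. The vector $u=\Sigma^{-1/2}x$ then satisfies $\mathbb E[wu_l^2]=1$ for every $l$. The weight depends only on $|u|$, and the density of $u$ is proportional to $g(\sum_l\sigma_lu_l^2)$.

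If $\sigma_l>\sigma_j$, then at a point with $|u_l|>|u_j|$ this density is smaller than at the point with the two coordinates exchanged. This gives $\mathbb E[w(u_l^2-u_j^2)]<0$, a contradiction. Hence $\Sigma=mI$ for some $m>0$. In Setting T this means $\theta=\theta^*$, which is stationary by symmetry.

**The $\beta$-Block.** In Setting G, the scatter equation now reads $m^\beta=\mathbb E|x|^{2\beta}/(2z)$. Put $a=p/(2b)$. Since $|x|^{2b}/2$ has the gamma distribution with shape $a$, we have $\mathbb E|x|^{2\beta}=2^{a/z}\Gamma(a+a/z)/\Gamma(a)$. Along the curve of solutions, $L$ therefore equals

$$P(z)=\log\Gamma(1+z)+z-z\log z+z\log\frac{\Gamma(a+a/z)}{\Gamma(a)}+a\log2,$$

and $\partial_\beta L=-(z/\beta)P'(z)$. Integration by parts gives

$$\int_0^{1/z}s\,a^2\psi'(a+as)\,ds=\frac az\,\psi\Big(a+\frac az\Big)-\log\frac{\Gamma(a+a/z)}{\Gamma(a)} .$$

With $z$ in place of $a$, the right side is $\psi(1+z)-\log z$. Consequently,

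$$P'(z)=\int_0^{1/z}s\,\big[z^2\psi'(z+zs)-a^2\psi'(a+as)\big]\,ds.\tag{5}$$

The function $t^2\psi'(t)=\int_0^\infty ve^{-v}(1-e^{-v/t})^{-1}dv$ has a positive derivative in $t$. So $P'(z)$ has the sign of $z-a$, and $P''(a)>0$. Hence $\partial_\beta L$ has the sign of $\beta-b$ along the curve. The only stationary point, including on the boundary $\beta=1$, is $\theta^*$.

**Convergence.** Given a compact $\mathcal K_0\subset\Theta$, let

$$\mathcal A=\{\theta\in\Theta:\ L(\theta)\le\max\nolimits_{\mathcal K_0}L,\ \ |\mu|\le\max\nolimits_{\mathcal K_0}|\mu|\}.$$

This set is invariant under $\Phi$. We show that it is compact. Write $\Sigma=mV$ with $\det V=1$, and put $y_V=(x-\mu)^TV^{-1}(x-\mu)$. The one-dimensional marginals of $f$ have a bounded density. Projecting on an eigenvector for the least eigenvalue $\sigma_{\min}(V)\le1$ therefore gives
$$\mathbb E\log y_V\ge-\log\sigma_{\min}(V)-C.$$
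In Setting T we have $L=\frac p2\mathbb E\log y_V$, so this suffices. In Setting G, minimizing over $m$ and using Stirling's and Jensen's inequalities gives

$$L\ge\log\Gamma(1+z)+z-z\log z+z\log\mathbb Ey_V^\beta\ge\tfrac12\log(2\pi z)+\tfrac p2\,\mathbb E\log y_V .$$

Thus $(\mu,V,\beta)$ stays in a compact set. So does $\log m$, because $L=\nu+\frac p2\log m+\frac12m^{-\beta}\mathbb Ey_V^\beta$.

The continuous function $L-L\circ\Phi$ is positive except at $\theta^*$. Hence $\theta^*$ is the unique minimizer of $L$ on $\mathcal A$. On $\mathcal A\cap\{L\ge L(\theta^*)+\epsilon\}$, each step lowers $L$ by at least a fixed amount. Uniform convergence follows. ∎

**Lemma 3** (Local Contraction)**.** *The Hessian $\nabla^2L(\theta^*)$ is positive definite (in Setting T, along $\Theta$). Relax the constraint $\beta\le1$ in the shape update to $\beta\le2$. Then the Jacobian of $\Psi(\cdot,W(\theta^*))$ at $\theta^*$ is a strict contraction in a norm $\|\cdot\|$ that is nondecreasing in the absolute value of the $\beta$-coordinate.*

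*Proof:* Denote the increments of $\mu,\Sigma,\beta$ by $u$, $H+\xi I$ and $v$, where $\operatorname{tr}H=0$. By orthogonal invariance, the blocks $u$, $H$ and $(\xi,v)$ decouple in both the Hessian and the Jacobian. At $\theta^*$ we have $y\,\partial_yw=(b-1)w$ and $\mathbb E[w|x|^2]=p$. The second and fourth moments of a uniform direction then give, in all three variants,

$$u^+=\frac{2(1-b)}p\,u,\qquad H^+=\frac{2(1-b)}{p+2}\,H .$$

Both factors lie in $[0,1)$. By step 1 and (4), the corresponding Hessian blocks are positive definite. In Setting T we take the norm $\max(|u|,|H|)$, and the proof is complete.

In Setting G, the same computation gives $L_{\xi\xi}=pb/2$. Since $P''(a)>0$, the $(\xi,v)$-block of the Hessian is positive definite. The linearized updates are

$$\xi^+=(1-b)\xi-\kappa v,\qquad v^+=-\kappa'\xi^+,\qquad\kappa=\frac{bL_{\xi\beta}}{L_{\xi\xi}},\quad\kappa'=\frac{L_{\xi\beta}}{L_{\beta\beta}},$$

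and positive definiteness gives $0\le\kappa\kappa'<b$. Put $D=(1-b)|\xi|+|\kappa v|$. Then $|\xi^+|\le D$, $|v^+|\le|\kappa'|D$ and $D^+\le(1-b+\kappa\kappa')D$. For small $\epsilon>0$, the norm $\max\{|u|,|H|,D+\epsilon(|\xi|+|v|)\}$ has the required properties. ∎

## V. A TRUNCATED ALGORITHM

In this section, we analyze an auxiliary algorithm that ignores sample points very close to the current location. Section VI shows that, with high probability, it never ignores any.

Fix a compact set $\mathcal K_0\subset\Theta$ of initial points. Let $\mathcal K_1\subset\Theta$ be a compact convex neighborhood of $\mathcal A$, relative to $\Theta$. Let $\mathcal K$ be the product of a closed ball of locations centered at $0$, a set $\{C^{-1}I\preceq\Sigma\preceq CI\}$, and, in Setting G, an interval $[\gamma,2]$. We choose $\mathcal K$ so that its interior contains $\mathcal K_1$ and all points computed during one population step from $\mathcal K_1$. Put

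$$\lambda=\log N,\quad\eta=\frac\gamma{p(p+3)},\quad r=N^{-1/p-\eta},\quad k=\lceil\lambda^3\rceil,\quad n=8pk^2,\quad h=n\Big(\frac{\lambda^2}N\Big)^{1/p}.$$

From now on $N$ is sufficiently large, and $A\lesssim B$ means $A\le\lambda^CB$. Constants may depend on $f$ and $\mathcal K_0$. Note that

$$rN^\eta\le h\lesssim rN^\eta,\qquad\lambda N^{-1/2}=o(h),\qquad r^\gamma\le N^{-(p+3)\eta}.\tag{6}$$

For a sample $X=(x_1,\dots,x_N)$, define $L_X$ and $W_X$ by multiplying the $i$-th summand of $L_N$ and of $W_N$ by $\chi(|x_i-\mu|/r)$. The *truncated algorithm* is Algorithm 1 run with $(L_X,W_X)$. We write $\Psi_X(\theta,\omega)$ for its step with $\omega$ free. Lemma 1 still applies because $\chi\ge0$. We call $X$ *regular* if, everywhere on $\mathcal K$,

$$|\nabla L_X-\nabla L|\le\lambda N^{-1/2},\qquad|\nabla^2L_X-\nabla^2L|+|W_X-W|+r|\nabla W_X|\le N^{-2\eta}.\tag{7}$$

Tile $\mathbb R^p$ by cubes of side $h$. Those within distance one of the ball of locations are called *cells*. Each cell splits into $n^p$ cubic *subcells* of volume $\lambda^2/N$.

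**Lemma 4.** *There is an event $\mathcal G$ of probability at least $1-1/N$ on which the following hold.*

*(a) Each subcell contains between $2$ and $C\lambda^2$ sample points. In particular, each cell contains at most $M$ points, where $M\lesssim1$.*

*(b) $X$ is regular. So is every $X'$ obtained by moving the points of one cell within that cell, and on $\mathcal K$,*

$$|\nabla L_X-\nabla L_{X'}|\lesssim rN^{-3\eta},\qquad|W_X-W_{X'}|\lesssim N^{-3\eta}.\tag{8}$$

*Proof:* On the cells, $f$ lies between two positive constants. So (a) follows from Chernoff's bound and a union bound.

The random terms in (7) are averages of functions $F$ of order $j\in\{1,2,3\}$ that vanish for $d<r/2$. In Setting G, we may discard the region $|x|>\lambda^{1/b}$. Its probability and its contribution to the expectations are smaller than every power of $1/N$.

By (3), we have $\alpha+p\ge\frac p2+1+\gamma$. Using (6), one point contributes to the average at most

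$$\frac{Cr^{\alpha-j}}N=Cr^{\alpha+p-j}N^{p\eta}\le C\epsilon_j,\qquad\epsilon_j:=r^{p/2+1-j}N^{-3\eta}.\tag{9}$$

Here $\epsilon_j\le r^{2-j}N^{-3\eta}$ and $\epsilon_1\le N^{-1/2-3\eta}$. Again by (3),
$$\mathbb EF^2\le C+C\int_{r/2}^1s^{2\gamma+1-2j}ds.$$
Since $N^{-1/2}\le rN^\eta$, the quantity $(\mathbb EF^2/N)^{1/2}$ is at most $CN^{-1/2}$ for $j=1$, and at most $Cr^{2-j}N^{-3\eta}$ for $j=2,3$.

By Bernstein's inequality, at a fixed $\theta$ the average deviates from its mean by at most
$$C\lambda^{3/4}(\mathbb EF^2/N)^{1/2}+C\lambda^{3/2}\epsilon_j,$$
except with probability $2e^{-\lambda^{3/2}}$. The functions are $N^C$-Lipschitz in $\theta$, so a net of polynomial size makes this bound uniform on $\mathcal K$.

For $j=1,2$, the cutoff changes the mean by at most $Cr^{\alpha+p-j}\le C\epsilon_j$. For $j=3$, the mean is at most $Cr^{\gamma-1}\le CN^{-3\eta}/r$ in absolute value. Hence (7) holds with both right sides halved. Moving the points of one cell changes each average by at most $CM\epsilon_j$, by (9). This gives the regularity of $X'$ and (8). ∎

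**Lemma 5** (Convergence and Stability)**.** *There are constants $\rho,q<1$ and $T_0$ with the following properties. Let $X$ be regular, and let $(\theta_t)$ be its truncated orbit from $\theta_0\in\mathcal K_0$.*

*(a) $L_X$ has a strict local minimizer $\hat\theta$ on $\Theta$, independent of $\theta_0$ and of the variant, with $\|\hat\theta-\theta^*\|\le C|\nabla L_X(\theta^*)|$. The orbit stays in $\mathcal K_1$, and $\|\theta_t-\hat\theta\|\le C\rho^t$.*

*(b) For all $t>s$, we have $|\mu_t|\le q|\mu_s|+h$.*

*(c) Let $(\theta_t')$ be the truncated orbit of another regular sample $X'$ from $\theta_0$, and put $\Delta_s=\|\theta_s-\theta'_s\|$. If $\Delta_s\le r$, then*

$$\Delta_{s+1}\le\Big[\Lambda_s+C(|\mu_s|+h)\frac{N^{-2\eta}}r\Big]\Delta_s+Ce_1+C(|\mu_s|+h)e_2.\tag{10}$$

*Here $\Lambda_s=C$ for $s<T_0$ and $\Lambda_s=\rho$ for $s\ge T_0$. The number $e_1$ is the maximum of $|\nabla L_X-\nabla L_{X'}|$ over the points of $\mathcal K$ with location $\mu_s$ or $\mu_{s+1}$, and $e_2=|W_X(\theta_s)-W_{X'}(\theta_s)|$. The difference $|\mu_{s+1}-\mu'_{s+1}|$ satisfies the same bound with $\Lambda_s=C$ and with only the location $\mu_s$ in $e_1$.*

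*Proof:* By (7) and Lemma 1, the truncated step converges to $\Phi$ uniformly over $\mathcal K_1$ and over regular samples. If $\theta\in\mathcal K_1$ and $\omega$ is close to $W(\theta)$, all points computed by $\Psi_X(\theta,\omega)$ lie in $\mathcal K$. Since $\nabla^2L_X$ is bounded there, $\Psi_X$ is locally Lipschitz in $\theta$ with a uniform constant.

(a) Near $\theta^*$, the Jacobian of the relaxed step depends continuously on $\theta$, on $\omega$, and on the first two derivatives of the objective at the computed points. The actual step is the relaxed step followed by $\beta\mapsto\min(\beta,1)$, which is nonexpansive in the norm of Lemma 3. By that lemma and (7), there are $\rho<1$ and $\delta>0$ such that, on $\mathcal B=\{\theta\in\Theta:\|\theta-\theta^*\|\le2\delta\}\subset\mathcal K_1$:

- $L_X$ is strongly convex with a uniform constant;
- $\Psi_X(\cdot,\omega)$ is $\rho$-Lipschitz for every $\omega$ in a fixed neighborhood of $W(\mathcal B)$.

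Let $\hat\theta$ minimize $L_X$ on $\mathcal B$. Strong convexity gives $\|\hat\theta-\theta^*\|\le C|\nabla L_X(\theta^*)|=o(1)$. So $\hat\theta$ is a strict local minimizer on $\Theta$. Its $(\mu,\Sigma)$-gradient vanishes (in Setting T, use scale invariance), and by convexity it is optimal in $\beta$. Thus $\Psi_X(\hat\theta,\omega)=\hat\theta$ for every $\omega$. For $\theta_t\in\mathcal B$, this implies
$$\|\theta_{t+1}-\hat\theta\|\le\rho\|\theta_t-\hat\theta\|.$$

By Theorem 2, choose $T_0$ so that $\Phi^{T_0}(\mathcal K_0)$ lies within $\delta/4$ of $\theta^*$. Up to time $T_0$, the truncated orbit is within $o(1)$ of the population orbit. Afterwards it contracts to $\hat\theta$ and stays within $\delta$ of $\theta^*$.

(b) Since $\nabla_\mu L$ vanishes at $\mu=0$, we have $|\nabla_\mu L|\le C|\mu|$ on $\mathcal K_1$. By (7), the truncated and population location updates differ by at most $C|\mu|N^{-2\eta}+C\lambda N^{-1/2}$. Theorem 2 and (6) give $|\mu_{s+1}|\le q|\mu_s|+o(h)$, with a slightly larger $q<1$. Iterating proves (b).

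(c) Put $\omega=W_X(\theta_s)$ and $\omega'=W_{X'}(\theta_s')$. Compare successively

$$\Psi_X(\theta_s,\omega),\quad\Psi_{X'}(\theta_s,\omega),\quad\Psi_{X'}(\theta'_s,\omega),\quad\Psi_{X'}(\theta_s',\omega').$$

The first difference is at most $Ce_1$, by the update formulas and Lemma 1. The second is at most $\Lambda_s\Delta_s$. The argument $\omega$ enters the step only through terms containing the location gradient. So the third difference is at most

$$C|\nabla_\mu L_{X'}(\theta_s')|\,|\omega-\omega'|\le C(|\mu_s|+h)\big(e_2+N^{-2\eta}\Delta_s/r\big).$$

The last assertion holds because step 1 evaluates the gradient only at the current point. ∎

By part (a), we can fix a deterministic $T=O(\lambda)$ such that, for every regular sample,

$$|\mu_t-\hat\mu|\le r/2\qquad\text{for all }t\ge T.\tag{11}$$

## VI. CONVERGENCE OF THE UNMODIFIED ALGORITHM

**Insensitivity of the Orbit.** We say that two configurations *have the same moments* if $\sum_jP(x_j)$ is the same for both, for every polynomial $P$ of degree at most $k$.

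**Lemma 6.** *Let $X\in\mathcal G$, and let $Q$ be a cell with center $x_Q$. Obtain $X'$ by moving the points of $Q$ within $Q$ to a configuration with the same moments. If $t\le T$ and $|\mu_t-x_Q|\le ph$, then $|\mu_t-\mu_t'|\le r$.*

*Proof:* Both samples are regular by Lemma 4. Let $R\ge p$ be a large constant, and consider $\theta\in\mathcal K$ with $|\mu-x_Q|>Rh$. Then the cutoff equals one on $Q$.

For $x\in Q$ and complex $|\zeta|\le2$, the quadratic polynomial $y_\theta(x_Q+\zeta(x-x_Q))$ differs from $y_\theta(x_Q)$ by at most $\frac12y_\theta(x_Q)$. Hence $w$ and $\nabla_\theta\varphi(y_\theta)$, evaluated at $x_Q+\zeta(x-x_Q)$, are holomorphic in $\zeta$ on this disc. They are bounded there by $Ch^{-2}\le CN$. By Cauchy's estimate, on $Q$ they differ by at most $CN2^{-k}$ from their Taylor polynomials in $x$ of degree $k$ at $x_Q$. These polynomials have equal sums over the two configurations. Therefore

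$$|\nabla L_X-\nabla L_{X'}|+|W_X-W_{X'}|\le CM2^{-k}\qquad\text{if }|\mu-x_Q|>Rh.\tag{12}$$

Let $\tau\le t$ be the first time at which $|\mu_\tau-x_Q|\le Rh$. For $s+1<\tau$, (10) and (12) give $\Delta_{s+1}\le N\Delta_s+N2^{-k}$. Since $\Delta_0=0$, $T=O(\lambda)$ and $k\ge\lambda^3$, induction gives

$$\Delta_s\le(2N)^s2^{-k}\le N^{-3}\qquad(s<\tau).$$

By the last assertion of Lemma 5(c), also $|\mu_\tau-\mu_\tau'|\le N^{-3}$. This settles the case $t=\tau$.

Suppose that $t>\tau$. Both $\mu_\tau$ and $\mu_t$ are within $Rh$ of $x_Q$, so Lemma 5(b) gives

$$|\mu_\tau|\le|\mu_t|+2Rh\le q|\mu_\tau|+(2R+1)h .$$

Thus $|\mu_\tau|\le Ch$, and then $|\mu_s|\le Ch$ for all $s\ge\tau$. In other words, the orbit can visit a cell twice only near the true center. There the large factor in (10) disappears.

If $\tau>0$, apply (10) at $s=\tau-1$, using (8) for $e_1$ and (12) for $e_2$. This gives $\Delta_\tau\le rN^{-\eta}$, which also holds if $\tau=0$. For $s\ge\tau$, (6), (8) and (10) give

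$$\Delta_{s+1}\le(\Lambda_s+o(1))\Delta_s+rN^{-\eta}$$

as long as $\Delta_s\le r$. Since $\Lambda_s=\rho<1$ except at $T_0$ steps, induction yields $\Delta_s\le CrN^{-\eta}=o(r)$ for all $s\ge\tau$. ∎

**Moving a Point without Changing the Moments.** Rescale a cell to the unit cube. Let $u_1,\dots,u_m\in(0,1)^p$ be its points, where $m\le M$, and let $s_j$ be the first coordinate of $u_j$. Call the configuration *well spread* if each subcell contains at least two points.

**Lemma 7** (Moment-Preserving Flow)**.** *There is a smooth vector field on an open subset of $(0,1)^{pm}$ with the following properties. From every well spread configuration with $s_1\le\frac12$, its flow exists up to time $\sigma_0=\lambda^{-C}$. During this time it preserves the moments, moves $u_1$ at unit speed in the first coordinate direction, and has Jacobian determinant at least $\frac12$. For $s_1>\frac12$, the same holds with the field and the direction reversed.*

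*Proof:* Let $\ell(u)$ be the vector of orthonormal product Legendre polynomials of total degree at most $k$ on the cube. Markov's inequality states that a polynomial of degree at most $k$ satisfies $\max|P'|\le2k^2\max|P|$ on $[0,1]$. The entries of $\ell$ are bounded by $(2k+1)^{p/2}$, so $|\ell|+|\nabla\ell|\lesssim1$. Define

$$G=\sum_{j\ge2}s_j(1-s_j)\,\ell(u_j)\ell(u_j)^T .$$

We first show that $G\succeq I/(8n)$ for a well spread configuration. Let $P$ have degree at most $k$ and $\max|P|=1$ on the cube. Some subcell lies within $2/n$ of a maximizer in every coordinate, and has its first coordinate in $[1/n,1-1/n]$. On this subcell, $|P|\ge1-4pk^2/n=\frac12$ and $s(1-s)\ge1/(2n)$. It contains some $u_j$ with $j\ge2$. Hence
$$\sum_{j\ge2}s_j(1-s_j)P(u_j)^2\ge\frac1{8n}\ge\frac1{8n}\int P^2,$$
as claimed.

On the open set where $G\succ I/(16n)$, move only the first coordinates, according to

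$$\dot s_1=1,\qquad\dot s_j=-s_j(1-s_j)\,\ell(u_j)^TG^{-1}\ell(u_1)\quad(j\ge2).\tag{13}$$

Then $\sum_j\dot s_j\ell(u_j)=0$. So for every $P$ of degree at most $k$, the time derivative of $\sum_jP(u_j)$ is $\sum_j\dot s_j\,\partial_1P(u_j)=0$.

On this open set, the field, its divergence and $\dot G$ are all $\lesssim1$ in norm. For $j\ge2$ we have $|\dot s_j|\lesssim s_j(1-s_j)$, so these points cannot reach the boundary of the cube. For a large enough constant $C$, the flow therefore remains in the open set up to time $\lambda^{-C}$. Liouville's formula gives the bound on the Jacobian. ∎

We can now prove the main result.

**Theorem 8** (Convergence from Any Fixed Start)**.** *Assume Setting G ($p\ge2$, $\beta^*\le1$) or Setting T ($p\ge3$), and let $\mathcal K_0\subset\Theta$ be compact. There are constants $C,c>0$, $\rho<1$ and $N_0$, depending on $f$ and $\mathcal K_0$, and random points $\hat\theta_N$ with the following properties.*

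*(a) Fix $N\ge N_0$, an initial point $\theta_0\in\mathcal K_0$ and a variant of Algorithm 1. With probability at least $1-N^{-c}$, neither $\hat\mu_N$ nor any iterate $\mu_t$ is a sample point, $\hat\theta_N$ is a strict local minimizer of $L_N$ on $\Theta$, and*

$$\|\theta_t-\hat\theta_N\|\le C\rho^t\qquad\text{for all }t\ge0.\tag{14}$$

*(b) We have $\hat\theta_N-\theta^*=O_P(N^{-1/2})$. In Setting G with $\beta^*<1$,*

$$\sqrt N(\hat\theta_N-\theta^*)\ \xrightarrow{\ d\ }\ \mathcal N\big(0,\mathcal I(\theta^*)^{-1}\big),$$

*where $\mathcal I$ is the Fisher information matrix for $(\mu,\Sigma,\beta)$.*

*Proof:* (a) Let $\mu_t(X)$ denote the truncated iterates. We claim that, uniformly in $t\le T$,

$$\mathbb P\big(X\in\mathcal G,\ \min\nolimits_i|\mu_t(X)-x_i|<2r\big)\lesssim N^{-\eta}.\tag{15}$$

Fix a cell $Q$, an index set $J$ with $|J|\le M$, an index $i\in J$, and one of the two halves of $Q$ in the first coordinate. Ignoring the null set on which a point lies on a cell boundary, define two sets of samples.

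- $\mathcal D$ consists of those $X\in\mathcal G$ for which the points in $Q$ are exactly those indexed by $J$, the point $x_i$ lies in the chosen half, and $|\mu_t(X)-x_i|<2r$.
- $\mathcal E$ consists of those regular $X$ for which the points in $Q$ are exactly those indexed by $J$, and $|\mu_t(X)-x_Q|\le2ph$.

For $X\in\mathcal D$ and $0\le\sigma\le\sigma_0$, let $X^\sigma$ be the result of running the flow of Lemma 7 in $Q$ for time $\sigma$, with $x_i$ as the first point. Then $x_i$ moves by $\sigma h$, while Lemma 6 gives $|\mu_t(X^\sigma)-\mu_t(X)|\le r$. The images $\mathcal D^\sigma=\{X^\sigma:X\in\mathcal D\}$ have three properties.

First, $\mathcal D^\sigma\subset\mathcal E$, by Lemmas 4 and 6.

Second, $\mathbb P(\mathcal D^\sigma)\ge\frac14\mathbb P(\mathcal D)$. The flow is injective and has Jacobian at least $\frac12$. Also, $\log f$ is locally Hölder, so the logarithm of the joint density changes by at most $CMh^c=o(1)$.

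Third, the sets $\mathcal D^\sigma$ are disjoint as $\sigma$ ranges over the multiples of $6r/h$ in $[0,\sigma_0]$. Otherwise, by uniqueness for (13), some $X$ and $X^\sigma$ with $6r/h\le\sigma\le\sigma_0$ would both belong to $\mathcal D$. The point $x_i$ would then have moved by at least $6r$, and also by at most $2r+r+2r$.

These properties and (6) give

$$\mathbb P(\mathcal D)\le\frac{24r}{\sigma_0h}\,\mathbb P(\mathcal E)\lesssim N^{-\eta}\,\mathbb P(\mathcal E).$$

Summing over $i\in J$ and the two halves costs a factor of at most $2M\lesssim1$. Each sample belongs to $\mathcal E$ for at most $(4p+1)^p$ pairs $(Q,J)$. Summing over these pairs proves (15).

Since $T=O(\lambda)$, with probability at least $1-N^{-\eta/2}$ we have $X\in\mathcal G$ and $\min_i|\mu_t-x_i|\ge2r$ for all $t\le T$. By (11), all later iterates are then at distance at least $r$ from the sample, and $\hat\mu$ is at distance at least $3r/2$. At these locations every cutoff equals one and has zero gradient.

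By induction, the truncated orbit is therefore the orbit of Algorithm 1. Moreover, $L_X=L_N$ near $\hat\theta$. Define $\hat\theta_N=\hat\theta$ on $\mathcal G$, and arbitrarily elsewhere. Part (a) now follows from Lemma 5(a).

(b) With probability at least $1-CNr^p\to1$, no sample point is within $r$ of the origin. In that case $\nabla L_X(\theta^*)=\nabla L_N(\theta^*)$. This is an average of independent, identically distributed, centered vectors, which have finite variance by (3). Lemma 5(a) gives the rate $N^{-1/2}$.

In Setting G with $\beta^*<1$, the point $\hat\theta$ is interior. By (7) and the continuity of $\nabla^2L$,
$$0=\nabla L_X(\hat\theta)=\nabla L_X(\theta^*)+(\mathcal I(\theta^*)+o(1))(\hat\theta-\theta^*).$$
The central limit theorem for the score completes the proof. ∎

By (14), $O(\log N)$ iterations already give an estimate with the asymptotic properties in (b). The theorem also covers the usual start from the sample mean and sample covariance, since variants (b) and (c) produce these in their first step from $\beta_0=1$.

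## VII. LIMITS OF THE CONVERGENCE GUARANTEE

In this section, the MGGD step is extended by continuity to $\mu=x_i$ when $\beta<\frac12$. Thus $\mu^+=x_i$, and the $i$-th point is omitted from the scatter update. The extended step still does not increase $L_N$.

**Proposition 9** (Sharpness)**.**

*(a) For every sample of $N\ge2$ distinct points, the MGGD objective satisfies $\inf_\Theta L_N=-\infty$.*

*(b) In Setting G with $\beta^*<\frac12$, with probability tending to one, at least $cN$ sample points are locations of strict local minimizers of $L_N$. Each of these minimizers has a neighborhood from which $\mu_t$ converges to that sample point.*

*(c) For generalized Gaussian data with $p=1$ and $\beta^*<\frac12$, there is a neighborhood of $\theta^*$ such that, with probability tending to one, every orbit started in it satisfies $|\mu_t-\mu_0|\le tN^{-c}$ for all $t$.*

*(d) For $p=2$, the Tyler-type objective has no local minimizer whose location differs from all sample points.*

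*Proof:* (a) Take $\mu=x_1$ and the best $\Sigma$ of the form $mI$. Then

$$L_N=\log\Gamma(1+z)+z-z\log z+z\log\Big(\frac1N\sum_{i\ge2}|x_i-x_1|^{2\beta}\Big).$$

As $\beta\to0$, the first three terms sum to $O(\log z)$. The last logarithm tends to $\log(1-1/N)<0$.

(b) Choose a closed ball $\mathcal V$ about $(\Sigma^*,\beta^*)$ on which $\beta\le\bar\beta<\frac12$ and the Hessian of $L(0,\cdot)$ is positive definite. The $(\Sigma,\beta)$-derivatives of $y^\beta$ are continuous even at $x=\mu$, so they obey the uniform law of large numbers. Hence, for a small fixed $\delta$ and with probability tending to one, $L_N(\mu,\cdot)$ is strictly convex on $\mathcal V$ and has an interior minimizer, for all $|\mu|\le\delta$. With probability tending to one, at least $cN$ sample points satisfy $|x_i|\le\delta$.

Near such a point, the $i$-th summand of $L_N$ is at least $c|\mu-x_i|^{2\bar\beta}/N$. The other summands are Lipschitz in $\mu$, uniformly on $\mathcal V$. Since $2\bar\beta<1$, the location $x_i$ together with the minimizer of $L_N(x_i,\cdot)$ is a strict local minimizer.

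This point is a fixed point of a continuous descent map, so it has arbitrarily small invariant neighborhoods, namely local sublevel sets. In them, the weighted mean formula gives $|\mu^+-x_i|=O(|\mu-x_i|^{2-2\bar\beta})$, with a constant that depends on the sample. The exponent exceeds one, so $\mu_t\to x_i$.

(c) Let $\mathcal U$ be a compact neighborhood of $\theta^*$ on which $\beta\le\bar\beta<\frac12$. With probability tending to one, each location in $\mathcal U$ is within $\lambda^2/N$ of a sample point. Then
$$\Omega:=\frac1N\sum_i|x_i-\mu|^{2\beta-2}\ge N^{2c}$$
on $\mathcal U$, for some $c>0$. Jensen's inequality with exponent $2-2\beta\in(1,2)$, applied to the weighted mean of $|x_i-\mu|$, gives

$$|\mu^+-\mu|\le\Omega^{-1/(2-2\beta)}\le N^{-c},\qquad W_N|\mu^+-\mu|^2\le C\Omega^{-\beta/(1-\beta)}\to0 .$$

It remains to keep the orbit in $\mathcal U$. The functions $L_N$, $S$ and $\partial_\beta L_N$ obey the uniform law of large numbers. So the step converges uniformly on $\mathcal U$ to the continuous map that keeps $\mu$ and performs the population scatter and shape updates. This map fixes $\theta^*$. Hence, with probability tending to one, a fixed smaller open neighborhood $\mathcal U_1$ is mapped into $\mathcal U$.

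Since $L-L(\theta^*)$ is a Kullback–Leibler divergence, $\theta^*$ is the unique minimizer of $L$. With probability tending to one, all $\theta_0$ in a sufficiently small fixed neighborhood therefore satisfy $L_N(\theta_0)<\inf_{\mathcal U\setminus\mathcal U_1}L_N$. By descent, their orbits stay in $\mathcal U_1$.

(d) For fixed $\Sigma$, the objective is a nonconstant harmonic function of $\Sigma^{-1/2}\mu$ on the plane with finitely many points removed. The minimum principle applies. ∎

Part (a) shows that $\hat\theta_N$ cannot be replaced by a global MLE. It also shows that the existence hypothesis in [5, Proposition 4] fails when both $\mu$ and $\beta\in(0,1]$ are free. Part (b) shows that Theorem 8(a) cannot in general hold for all initial points simultaneously. Part (c) is incompatible with (14) and consistency whenever $\mu_0\ne\mu^*$. Together with (d), it shows that neither dimension bound in Theorem 8 can be lowered.

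## VIII. CONCLUSIONS

For MGGD data with $p\ge2$ and shape in $(0,1]$, we have shown that BMM learns location, scatter and shape from any fixed initial point, with probability tending to one. The convergence is linear, and the limit is asymptotically efficient when the true shape is below one. Two facts explain this: the population likelihood has a single stationary point, and the iterates miss the singularities created by the sample. The same argument proves convergence of the Tyler-type joint iteration with weights $1/y$ in Setting T. The results concern a fixed dimension and a large sample. We have not determined how the required sample size depends on the dimension or on the initial point.

## IX. REFERENCES

[1] E. Gómez, M. A. Gómez-Villegas, and J. M. Marín, "A multivariate generalization of the power exponential family of distributions," *Communications in Statistics – Theory and Methods*, vol. 27, no. 3, pp. 589–600, 1998.

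[2] F. Pascal, L. Bombrun, J.-Y. Tourneret, and Y. Berthoumieu, "Parameter estimation for multivariate generalized Gaussian distributions," *IEEE Transactions on Signal Processing*, vol. 61, no. 23, pp. 5960–5971, 2013.

[3] T. Zhang, A. Wiesel, and M. S. Greco, "Multivariate generalized Gaussian distribution: Convexity and graphical models," *IEEE Transactions on Signal Processing*, vol. 61, no. 16, pp. 4141–4148, 2013.

[4] J. Zhou, S. Said, and Y. Berthoumieu, "Riemannian information gradient methods for the parameter estimation of ECD: Some applications in image processing," arXiv:2011.02806, 2020.

[5] B. Wang, H. Zhang, Z. Zhao, and Y. Sun, "Globally convergent algorithms for learning multivariate generalized Gaussian distributions," in *IEEE Statistical Signal Processing Workshop (SSP)*, 2021.

[6] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Annals of Statistics*, vol. 15, no. 1, pp. 234–251, 1987.

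[7] L. C. Lau and A. Ramachandran, "Optimal bounds for Tyler's M-estimator for elliptical distributions," arXiv:2510.13751, 2025.

[8] D. Cederberg, "Tyler's M-estimator through the lens of convex-concave programming," in *Proceedings of AISTATS*, PMLR vol. 300, pp. 64–72, 2026.

[9] N. Ouzir, F. Pascal, and J.-C. Pesquet, "Convex parameter estimation of perturbed multivariate generalized Gaussian distributions," arXiv:2312.07479, 2023.

[10] J. T. Kent and D. E. Tyler, "Redescending M-estimates of multivariate location and scatter," *Annals of Statistics*, vol. 19, no. 4, pp. 2102–2119, 1991.

[11] H. W. Kuhn, "A note on Fermat's problem," *Mathematical Programming*, vol. 4, pp. 98–107, 1973.

[12] S. Balakrishnan, M. J. Wainwright, and B. Yu, "Statistical guarantees for the EM algorithm: From population to sample-based analysis," *Annals of Statistics*, vol. 45, no. 1, pp. 77–120, 2017.

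[13] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," *Annals of Statistics*, vol. 46, no. 6A, pp. 2747–2774, 2018.

[14] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation: Gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution," *Foundations of Computational Mathematics*, vol. 20, pp. 451–632, 2020.

[15] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *Journal of Computational Physics*, vol. 73, no. 2, pp. 325–348, 1987.

[16] S. Chatterjee, R. Peled, Y. Peres, and D. Romik, "Phase transitions in gravitational allocation," *Geometric and Functional Analysis*, vol. 20, pp. 870–917, 2010.

[17] K. S. Tatsuoka and D. E. Tyler, "On the uniqueness of S-functionals and M-functionals under nonelliptical distributions," *Annals of Statistics*, vol. 28, no. 4, pp. 1219–1243, 2000.
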